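\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{Algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{\bf Closing the Oracle Gap: Safe Policy Learning with Repeated Reforms under Multi-Cutoff Regression Discontinuity Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe policy learning under the regression discontinuity design improves on the existing cutoffs, but it can remain far from the best ones however large the sample is. We ask how fast this oracle gap can be closed when $Q$ group-specific cutoffs are revised $K$ times and welfare must never fall below its status quo level. For monotone treatment effects, we determine the minimax gap up to constants, jointly in $K$, $Q$, the sample size, the Lipschitz constant and the safety level. Even without sampling error, repeating the maximin rule cannot beat the order $1/K$, and no method that certifies every reform in the worst case can beat $1/K^2$. Randomly staggering the reforms across groups attains the optimal order, which is $1/\{K^2\min(K,Q)\}$ times an explicit, at most logarithmic factor. For arbitrary treatment effects and population data, we find the order of the number of cutoffs needed to reach the oracle safely, and the optimal rate above that threshold.
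\end{abstract}

\section{Introduction}

Under the regression discontinuity (RD) design, units are treated when a score passes a known cutoff. The design allows a program to be evaluated without a lottery, but it identifies the effect only at the cutoff. A policy maker who wants to know where the cutoff should be needs more than this.

Zhang, Ben-Michael and Imai (2026), henceforth ZBI, study this problem when different groups face different cutoffs. They assume that cross-group differences in mean outcomes are Lipschitz in the score, and they choose the cutoffs with the best worst-case welfare. The resulting maximin policy is safe relative to the status quo. Their bound on its distance from the oracle policy, however, contains a term proportional to the Lipschitz constant $\lambda$ that no amount of data removes. They interpret this term as the cost of safety.

Programs are seldom revised only once. In the Colombian loan program that ZBI analyze, the cutoffs change from year to year. Each revision reveals outcomes that previously had to be extrapolated. Can a policy maker who uses only cutoff rules, and who never lets welfare fall below the status quo, reach the oracle? If so, how many reforms does it take?

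We answer both questions with matching upper and lower bounds. Suppose there are $Q$ groups, $K$ reforms and $n$ observations per group in total, and that all reforms must be safe with probability $1-\delta$. When treatment effects are monotone in the score, the minimax oracle gap has the order
\begin{equation}\label{eq:rate}
\frac{\lambda\,\ell}{QK^2}+\left\{\frac{\lambda\log(1/\delta)}{n}\right\}^{1/3}.
\end{equation}
Here $\ell$, defined in Equation~\eqref{eq:ell}, is the Chernoff bound on the largest bin load when $Q$ balls are thrown into $K$ bins. With many groups the first term is $\lambda/K^3$. Worst-case reasoning cannot attain this rate. Repeating the maximin rule leaves a gap of order at least $\lambda/K$, and the best method that certifies each reform against the status quo leaves $\lambda/K^2$. The optimal method starts the groups at random times, so that few of them overshoot together. Its safety does not depend on monotonicity, and it never randomizes the treatment of individuals.

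We then drop monotonicity. With population data, the answer is governed by the worst-case gain $B$ of the maximin policy, a quantity that the method of ZBI already reports. If $Q$ is below a constant multiple of $\lambda/B$, no number of safe reforms improves the order of the worst-case gap. Above a larger multiple, the oracle is reached exactly in $O(\lambda/B)$ reforms, and we obtain the optimal gap at shorter horizons. In both settings, having more cutoffs makes safe learning faster.

\paragraph{Related Work.}
Work on RD extrapolation identifies or bounds effects away from the cutoff (Dong and Lewbel, 2015; Bertanha, 2020; Cattaneo et al., 2021). Decision rules for partially identified welfare are developed by Ben-Michael et al.\ (2021), Yata (2021) and ZBI, and Cho et al.\ (2024) calibrate safe improvements of threshold policies. These papers concern a single decision. We take our model, and the use of reference groups for extrapolation, from ZBI.

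The closest sequential work is that of Lansdell, Triantafillou and Kording (2019). Motivated by RD designs, they update a threshold policy infrequently under a linear outcome model. They bound cumulative regret and give conditions under which a two-dimensional update is an improvement. They leave the optimal update schedule open.

Several of our ingredients have precedents. Repeatedly maximizing a lower bound on the improvement goes back at least to Kakade and Langford (2002). Safe optimization methods expand a certified region (Sui et al., 2015; Usmanova and Levy, 2025), and conservative bandits spend earlier gains on exploration (Wu et al., 2016). Li, Mao and Bojinov (2023) schedule a phased release under a risk budget, and Qiao et al.\ (2026) bound the cost of safely testing a library of policies. Such methods typically begin with a positive safety margin or mix treatments at the individual level. Our policy maker can do neither. The order $K^{-2}$ is familiar from accelerated gradient methods (Nesterov, 1983), and the use of random delays to avoid congestion is borrowed from packet routing (Leighton, Maggs and Rao, 1994). To our knowledge, the rate \eqref{eq:rate}, its separation from worst-case certification and the threshold in $Q$ are new.

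\paragraph{Organization of the paper.}
Section~\ref{sec:setup} states the problem. Section~\ref{sec:pop} presents the main ideas at the population level, and Section~\ref{sec:data} gives the finite-sample procedure. Section~\ref{sec:theory} contains the guarantees and lower bounds, and Section~\ref{sec:conc} discusses limitations. All proofs are in the appendix.

\section{Problem setup and notation}\label{sec:setup}

\subsection{The multi-cutoff RD design}

A unit has a group $G\in\{1,\dots,Q\}$ with $Q\ge2$, a running variable $X\in[-1,2]$, and potential outcomes $Y(0),Y(1)\in[0,1]$. A policy is a vector of cutoffs $c\in[0,1]^Q$, and it treats the unit when $X\ge c_G$. The status quo $\tilde c$ satisfies $0=\tilde c_1\le\dots\le\tilde c_Q=1$. Thus, as in ZBI, candidate cutoffs lie between the lowest and highest existing ones. Write
\begin{gather*}
m(w,x,g)=\E[Y(w)\mid X=x,G=g],\qquad \tau_g(x)=m(1,x,g)-m(0,x,g),\\
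d(w,x,g,g')=m(w,x,g)-m(w,x,g').
\end{gather*}

\begin{assumption}[Design]\label{as:design}
The joint density of $(X,G)$ is $f_g(x)/Q$, where the $f_g$ are known and $1/\kappa\le f_g\le\kappa$ on $[-1,2]$.
\end{assumption}

\begin{assumption}[Lipschitz differences]\label{as:lip}
Each $m(w,\cdot,g)$ is continuous, and each $d(w,\cdot,g,g')$ is $\lambda$-Lipschitz for a known $\lambda\in(0,1]$.
\end{assumption}

Assumption~\ref{as:design} takes the place of ZBI's overlap and nuisance-rate conditions. ZBI anchor their Lipschitz restriction at the existing cutoffs. We impose it everywhere because our cutoffs move. No modulus of continuity is imposed on $m$ itself. Let $\M$ denote the class of models satisfying both assumptions, for a given design. Some results also use the following restriction, which defines the subclass $\M_\uparrow$.

\begin{assumption}[Monotone effects]\label{as:mono}
Each $\tau_g$ is nondecreasing.
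\end{assumption}

This says that the score ranks the units in a group by their benefit, which is the usual reason for using a cutoff. The value of a policy and its oracle gap are
\[
V(c)=\frac1Q\sum_{g=1}^QV_g(c_g),\qquad \Delta(c)=\max_{c'\in[0,1]^Q}V(c')-V(c),
\]
where $V_g(c_g)=\int\{m(0,x,g)+\mathbf 1(x\ge c_g)\tau_g(x)\}f_g(x)\,dx$.

\subsection{Policy learning with repeated reforms}

A \emph{procedure} deploys policies $c^0=\tilde c,c^1,\dots,c^K$. In each period $t<K$ it observes $n_t$ new independent units from every group, treated according to $c^t$, with $\sum_tn_t\le n$. It may choose $c^t$ and $n_t$ using past data and its own random numbers. The model is the same in all periods. We write $n=\infty$ for the population problem, in which period $t$ reveals the functions $x\mapsto m(\mathbf 1(x\ge c^t_g),x,g)$.

\begin{definition}[Safety]
A procedure is \emph{$\delta$-safe} if, in every model in $\M$,
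\[
\Pr\{V(c^t)\ge V(\tilde c)\text{ for all }t=1,\dots,K\}\ge1-\delta .
\]
\end{definition}

The comparison has no slack and applies to each period separately, so the gain of one cohort cannot offset the loss of another. Our main object is the minimax gap
\[
R(\tilde c)=\inf_{\delta\text{-safe procedures}}\ \sup_{\M_\uparrow}\ \E\,\Delta(c^K).
\]

Throughout, $\delta\le1/20$, and $\delta=0$ is allowed only when $n=\infty$. Put $\rho=\{\lambda\log(1/\delta)/n\}^{1/3}$, with $\rho=0$ when $n=\infty$. Define
\begin{equation}\label{eq:ell}
\ell=\min(Q,\ell^\circ),\qquad \ell^\circ=\min\left\{l\in\{1,2,\dots\}:\Big(\frac{eQ}{Kl}\Big)^l\le\frac{\delta}{2K}\right\},
\end{equation}
so that $\ell=Q$ when $\delta=0$. The definition implies
\begin{equation}\label{eq:ellbounds}
\max(1,Q/K)\le\ell\le\big\lceil\max\{e^2Q/K,\ \log(2K/\delta)\}\big\rceil .
\end{equation}
The letters $C$ and $\gamma$ denote large and small positive constants that depend only on $\kappa$. The same holds for the constants implicit in $\lesssim$ and $\asymp$.

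\section{Safe policy learning through staggered reforms}\label{sec:pop}

\subsection{Why staggering helps}

We begin with an informal calculation. Suppose every group gains $\eps$ per unit of movement of its cutoff and has already moved a distance $r$. A further step of length $h$ may overshoot the optimum, at a cost of order $\lambda h^2$. To cross the whole range in $K$ periods we need $h\approx1/K$. If such steps are not safe, a gap of order $\eps$ remains.

If each reform must improve on the previous one, the step has to pay for its own risk, so $\lambda h^2\lesssim\eps h$. This requires $\eps\gtrsim\lambda/K$. If each reform is compared with the original status quo, the accumulated surplus can absorb the risk, so $\lambda h^2\lesssim\eps r$. This requires $\eps\gtrsim\lambda/K^2$.

The second calculation still guards against all groups overshooting in the same period. But a group overshoots only once, because it then turns back. If the groups start at independent random times, only about $\ell$ of them overshoot together, wherever their optima lie. The condition becomes $\lambda h^2\ell/Q\lesssim\eps r$, which gives the first term of \eqref{eq:rate}.

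\subsection{Financing pilots without shape restrictions}\label{sec:pilot}

Without Assumption~\ref{as:mono}, a large gain may lie beyond a region of losses, and the surplus must pay for crossing that region. Take $n=\infty$ and let $F_g(z)=V_g(z)-V_g(\tilde c_g)$. Following ZBI, replace each unobserved mean $m(w,x,g)$ in $F_g$ by
\[
m(w,x,g')+d(w,\tilde c_g,g,g')\mp\lambda|x-\tilde c_g|,
\]
where $g'$ is a prespecified reference group that receives $w$ at $x$ under the status quo. This gives continuous, identified bounds $\underline F_g\le F_g\le\overline F_g$ with $\overline F_g-\underline F_g\le\kappa\lambda$. The maximin policy maximizes each $\underline F_g$. Its worst-case gain is
\[
B(m)=\frac1Q\sum_gB_g,\qquad B_g=\max_z\underline F_g(z).
\]

\begin{Algorithm}[Self-financing pilots]\label{alg:pilot}
If $QB(m)<\kappa\lambda$, deploy the maximin policy throughout. Otherwise, put the groups in uniformly random order and repeat the following steps while time permits.

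\emph{Step 1.} Let $W$ be the sum of $\max F_g$ over finished groups and of $B_g$ over the others. Take the next $\lfloor W/(\kappa\lambda)\rfloor$ groups as pilots, or all remaining groups if there are fewer.

\emph{Step 2.} In two successive periods, move each pilot to the smallest and then to the largest point of $\{z:\overline F_g(z)\ge B_g\}$. This reveals its oracle cutoff, and the group is finished.

When it is not a pilot, and in period $K$, a group uses its oracle cutoff if it is finished and its maximin cutoff otherwise.
\end{Algorithm}

\section{Learning policies from data}\label{sec:data}

\subsection{Estimating one step ahead}\label{sec:est}

Fix a base policy $c$, a step length $h$, a number of steps $k\le K$ and a radius $r=kh\le1$. We describe downward moves of group $g$. Upward moves are symmetric, with the two treatments exchanged and group $Q$ in place of group~1. The gain from moving a distance $u$ is
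\[
F(u)=V_g(c_g-u)-V_g(c_g)=\int_{c_g-u}^{c_g}\{m(1,x,g)-m(0,x,g)\}f_g(x)\,dx .
\]
The planned positions are $u_i=\min(ih,c_g)$ for $0\le i\le k$, and we set $u_{k+1}=u_k$. At position $u_i$ the cutoff is $z=c_g-u_i$. Define $F_i^\dagger$ on $[0,u_{i+1}]$ by replacing $m(1,x,g)$, for $x<z$, with
\[
m(1,x,1)+\frac1h\int_z^{z+h}d(1,x',g,1)\,dx' .
\]
Assumption~\ref{as:lip} gives
\begin{equation}\label{eq:bias}
F_i^\dagger=F\ \text{ on }[0,u_i],\qquad |F_i^\dagger-F|\le b:=2\kappa\lambda h^2\ \text{ on }[u_i,u_{i+1}].
\end{equation}

We estimate $F_i^\dagger$ from three samples of size $s$: group $g$ at position $u_i$, group $g$ at the base, and the reference group under the status quo. Indeed, $F_i^\dagger(u)$ is a linear combination of five integrals $\int_I\psi(x)m(w,x,g')\,dx$, with $\psi\in\{1,f_g\}$ and known coefficients bounded by $\kappa$. In each, $I$ is an interval of length at most $r$ on which one of the three samples receives treatment $w$. We estimate the integral by the sample mean of
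\begin{equation}\label{eq:ipw}
\mathbf 1(X\in I)\,\psi(X)\,Y/p_{g'}(X),
\end{equation}
where $p_{g'}$ is the known density of $X$ in group $g'$.

Let $\widehat F_i$ be the upper semicontinuous envelope of the resulting estimate. Taking the envelope ensures that the maxima below are attained. It does not increase the uniform error, because $F_i^\dagger$ is continuous. Note that $\widehat F_i(0)\ge0$. When $n=\infty$ we set $\widehat F_i=F_i^\dagger$.

\subsection{The staggered sweep}

\begin{Algorithm}[Staggered sweep]\label{alg:sweep}
The inputs are $c,h,k,s$ and a tolerance $\nu\in(0,r]$. Every period uses $s$ units per group.

\emph{Step 1.} Deploy $c$ for one period.

\emph{Step 2.} Draw independent delays $U_g$ uniformly from $\{0,\dots,k-1\}$. Among the next $2k-1$ periods, group $g$ makes its $i$th downward move in period $U_g+i$. It stays at the base before its first move and after its last. After $i<k$ moves, standing at $ih$, it stops if $\widehat F_i(ih)<-\nu$. Otherwise it moves to the largest $u\in[ih,u_{i+1}]$ with $\widehat F_i(u)\ge-\nu-b$. That move is its last if $u<(i+1)h$ or $i+1=k$.

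\emph{Step 3.} Repeat Step 2 in the upward direction.

\emph{Step 4.} In each direction, estimate $F$ on the range covered, using the samples from the last move and from the base. Let $c'_g$ maximize the estimate over the two ranges. Return $c'$ and the average $\widehat\Gamma\ge0$ of these $Q$ maxima.
\end{Algorithm}

A sweep takes $4k-1$ periods.

\subsection{Choosing the schedule}

Each sweep must earn enough to insure the next one. Define
\[
\ell_k=\min(Q,\ell K/k),\qquad k_j=2^j,\qquad \alpha_j=k_j^2Q/\ell_{k_j}.
\]
Then $\alpha_0=1$ by \eqref{eq:ellbounds}, and $4\le\alpha_{j+1}/\alpha_j\le8$. Let $C_1$ and $A$ be large constants that depend only on $\kappa$. When $n<\infty$ we assume
\begin{equation}\label{eq:n}
n\ge C_1^3\lambda^{-2}\log(1/\delta),
\end{equation}
which says that $\lambda\ge C_1\rho$. Let $J\ge0$ be the largest integer with $8\cdot2^J-7\le K$ and $\lambda/\alpha_J\ge C_1\rho$. Set
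\[
\eps=\lambda/\alpha_J,\qquad r_j=\alpha_j/\alpha_J,\qquad h_j=r_j/k_j,\qquad \nu_j=\eps r_j,\qquad s_j=\lfloor 3^{-j}n/16\rfloor .
\]

\begin{Algorithm}[Staggered reforms]\label{alg:main}
In period 0, draw separate status quo samples of sizes $s_0,\dots,s_J$ from every group. The $j$th sample is used only in stage $j$.

\emph{Stage 0.} Take $\tilde c$ as the base and deploy nothing new. Obtain $c'$ and $\widehat\Gamma_0$ by maximizing $\widehat F_0$ over $[0,u_1]$ in both directions, with step length $h_0$.

\emph{Stages $j=1,\dots,J$.} Run Algorithm~\ref{alg:sweep} with $(h_j,k_j,s_j,\nu_j)$, taking the output of stage $j-1$ as the base. Call the estimated gain $\widehat\Gamma_j$.

\emph{Test.} After each stage $j\ge0$, check whether $\widehat S_j:=\widehat\Gamma_0+\dots+\widehat\Gamma_j\ge A\nu_j$. If not, halt and keep the base of stage $j$ for all remaining periods. If every test is passed, deploy the output of stage $J$ for all remaining periods.
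\end{Algorithm}

The algorithm needs at most $8\cdot2^J-7\le K$ reforms. It uses at most $\sum_js_j+\sum_{j\ge1}4k_js_j\le n$ units per group.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Performance relative to the status quo}

\begin{theorem}[Finite-sample safety]\label{thm:safe}
Under Assumptions~\ref{as:design} and~\ref{as:lip} and condition \eqref{eq:n}, Algorithm~\ref{alg:main} is $\delta$-safe.
\end{theorem}

Assumption~\ref{as:mono} is not needed here. If it fails, the algorithm may stop short of the oracle, but it remains safe.

\subsection{Performance relative to the oracle}

The following is our main result.

\begin{theorem}[Minimax oracle gap]\label{thm:main}
Let $K\ge1$ and $Q\ge2$, and suppose \eqref{eq:n} holds. For every status quo $\tilde c$,
\[
\frac{\lambda\ell}{QK^2}+Q^{-1/3}\rho\ \lesssim\ R(\tilde c)\ \lesssim\ \frac{\lambda\ell}{QK^2}+\rho ,
\]
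and Algorithm~\ref{alg:main} attains the upper bound. Moreover,
\[
\sup_{\tilde c}R(\tilde c)\ \asymp\ \frac{\lambda\ell}{QK^2}+\left\{\frac{\lambda\log(1/\delta)}{n}\right\}^{1/3}.
\]
\end{theorem}

For $K=1$ we have $\ell=Q$, so the gap is of order $\lambda$. The nonvanishing term in ZBI's bound is therefore unavoidable with one reform. For general $K$, \eqref{eq:ellbounds} shows that the first term is $\lambda/\{K^2\min(K,Q)\}$ up to a factor of order at most $\log(2K/\delta)$. It has exactly the order $\lambda/K^3$ once $Q\ge K\log(2K/\delta)$, which allows $\delta$ to be exponentially small in $Q/K$.

To compare this with robust optimization, take $n=\infty$. Call a procedure \emph{certified} if each $c^t$ is at least as good as $\tilde c$ in every model of $\M$ that is consistent with the earlier data. Call it \emph{ratcheting} if the same holds with $c^{t-1}$ in place of $\tilde c$. Repeating the maximin rule, with the current policy as the baseline, is a ratcheting procedure.

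\begin{corollary}[The cost of worst-case certification]\label{cor:cert}
Let $n=\infty$. For every $Q$ and $\tilde c$, the minimax gap over $\M_\uparrow$ within each class of procedures is as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Class of procedures & Minimax gap\\
\midrule
Ratcheting & $\gtrsim\lambda/K$\\
Certified & $\asymp\lambda/K^2$\\
$\delta$-safe & $\asymp\lambda\ell/(QK^2)$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

The nonparametric term $\rho$ is the price of leaving the status quo for the first time. If the status quo is poor enough to be left, this term does not limit the final accuracy.

\begin{proposition}[Experimental accuracy]\label{prop:root}
Let $L'=\log(Q/\delta)$ and $C\lambda^{-2}L'\le n<\infty$. There is a $2\delta$-safe procedure, with $K+2$ reforms and $3n$ units per group, that has the following property. In every model of $\M_\uparrow$ with
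\[
\Delta(\tilde c)\ge C\big\{\lambda\ell/(QK^2)+(\lambda L'/n)^{1/3}\big\},
\]
its final gap is at most $C\sqrt{L'/n}$ with probability at least $1-2\delta$.
\end{proposition}

Up to the logarithm, this is the rate that Kitagawa and Tetenov (2018) obtain from a randomized trial with $nQ$ units and a policy class of VC dimension $Q$.

\begin{remark}[No extrapolation assumption]
The analysis of one sweep (Lemmas~\ref{lem:conc} and~\ref{lem:sweep}) uses Assumption~\ref{as:lip} only through \eqref{eq:bias}. That bound holds with $b=2\kappa h$ for arbitrary outcome functions. Suppose $K\ge4$ and $\nu:=C\sqrt{K\log(K/\delta)/n}\le1$. Run one sweep from the status quo with this $b$ and with $r=1$, $k=\lfloor K/4\rfloor$ and $s=\lfloor n/K\rfloor$. By the two lemmas, with probability $1-\delta$ no period loses more than $C\{\ell/(QK)+\nu\}$, and under monotone effects the final gap is at most $C\nu$. A policy maker who tolerates this loss needs no Lipschitz constant.
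\end{remark}

\subsection{Performance without shape restrictions}

Let $n=\infty$. For $B>0$, let $R_B$ be the minimax expected gap of $\delta$-safe procedures over all models in $\M$ with $B(m)\ge B$.

\begin{theorem}[A threshold in the number of cutoffs]\label{thm:general}
The following statements hold for every $\tilde c$ and every $\delta\in[0,1/20]$.
\begin{enumerate}
\item[(a)] If $QB\le\gamma\lambda$, then $R_B\asymp\lambda$ for every $K$.
\item[(b)] If $QB\ge\kappa\lambda$, then
\[
R_B\lesssim\lambda\min\left\{1,\ \frac1K\log\Big(e+\frac{\lambda}{KB}\Big)\right\}.
\]
The reverse inequality holds, up to a constant, when $K\le\gamma\lambda/B$. Furthermore, $R_B=0$ when $K\ge3+4\kappa\lambda/B$.
\end{enumerate}
Algorithm~\ref{alg:pilot} is $0$-safe and attains the upper bounds.
\end{theorem}

The maximin policy thus leads to the oracle as soon as its total gain covers the worst-case loss of a single group. This condition need not be far from practice. ZBI estimate a worst-case gain of about 82 enrollments. Their 23 departments average about 85 applicants between the extreme cutoffs, which bounds the enrollments that an average department could lose. The comparison is only illustrative, since the gain is an in-sample estimate and the departments differ in size.

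\section{Concluding remarks}\label{sec:conc}

We have determined how quickly safe reforms of RD cutoffs can approach the oracle. Two choices drive the rate. The policy maker should keep the original status quo as the benchmark, so that early gains can insure later steps. The groups should also move at different times, so that the same surplus can insure each of them in turn.

The results have several limitations. First, we assume a known score distribution and a population that is stable across periods. Second, our constants are not optimized, and we have not evaluated the procedures numerically. Third, the sampling term in Theorem~\ref{thm:main} is sharp for fixed $Q$ and for the least favorable status quo, but for a given status quo our bounds on that term differ by a factor $Q^{1/3}$. Fourth, Theorem~\ref{thm:general} is a population result. Finally, safety refers to overall welfare, as in ZBI, so a particular group may lose in a particular period.

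\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ben-Michael, E., D. J. Greiner, K. Imai and Z. Jiang (2021). Safe policy learning through extrapolation: Application to pre-trial risk assessment. arXiv:2109.11679.

Bertanha, M. (2020). Regression discontinuity design with many thresholds. \emph{Journal of Econometrics} 218, 216--241.

Cattaneo, M. D., L. Keele, R. Titiunik and G. Vazquez-Bare (2021). Extrapolating treatment effects in multi-cutoff regression discontinuity designs. \emph{Journal of the American Statistical Association} 116, 1941--1952.

Cho, B. M., A.-R. Pop, K. Gan, S. Corbett-Davies, I. Nir, A. Evnine and N. Kallus (2024). CSPI-MT: Calibrated safe policy improvement with multiple testing for threshold policies. arXiv:2408.12004.

Dong, Y. and A. Lewbel (2015). Identifying the effect of changing the policy threshold in regression discontinuity models. \emph{Review of Economics and Statistics} 97, 1081--1092.

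Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.

Kakade, S. and J. Langford (2002). Approximately optimal approximate reinforcement learning. \emph{ICML}.

Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86, 591--616.

Lansdell, B., S. Triantafillou and K. Kording (2019). Rarely-switching linear bandits: Optimization of causal effects for the real world. arXiv:1905.13121.

Leighton, F. T., B. M. Maggs and S. B. Rao (1994). Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps. \emph{Combinatorica} 14, 167--186.

Li, Y., J. Mao and I. Bojinov (2023). Balancing risk and reward: An automated phased release strategy. arXiv:2305.09626.

Nesterov, Y. (1983). A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Mathematics Doklady} 27, 372--376.

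Qiao, X., Y. Lin, X. Wang and T. Yao (2026). Safe policy selection: When to stop and what it costs. arXiv:2612.32073.

Sui, Y., A. Gotovos, J. Burdick and A. Krause (2015). Safe exploration for optimization with Gaussian processes. \emph{ICML}.

Usmanova, I. and K. Y. Levy (2025). Safe primal-dual optimization with a single smooth constraint. arXiv:2505.09349.

Wu, Y., R. Shariff, T. Lattimore and C. Szepesv\'ari (2016). Conservative bandits. \emph{ICML}.

Yata, K. (2021). Optimal decision rules under partial identification. arXiv:2111.04926.

Zhang, Y., E. Ben-Michael and K. Imai (2026). Safe policy learning under regression discontinuity designs with multiple cutoffs. arXiv:2208.13323, first posted in 2022.

\endgroup

\appendix
\section{Proofs and Derivations}

\subsection{Definitions and lemmas for one sweep}

We condition on the base policy. For every group, direction and step index, draw in advance $s$ units with both potential outcomes, independently of the delays. Define $\widehat F_i$ from these units as if the planned position $u_i$ were deployed. If the $i$th move reaches only some $u\le u_i$, the estimate in Step~4 agrees almost surely with $\widehat F_i$ on $[0,u]$. This construction does not change the law of the sweep. It makes the sequence of moves of each group a function of the predrawn units alone. Define
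\[
\eta_g=\max_{\text{direction},\ 0\le i\le k}\ \sup_u|\widehat F_i(u)-F_i^\dagger(u)|,\qquad
\zeta=\frac{k}{Q\nu}\sum_g(\eta_g-\nu)_+ .
\]
Then $Q^{-1}\sum_g\eta_g\le\nu(1+\zeta)$. Both $\eta_g$ and $\zeta$ vanish when $n=\infty$.

\begin{lemma}[Estimation error]\label{lem:conc}
For $v>0$, $\Pr(\eta_g>v)\le Ck\exp\{-s\min(v^2/r,v)/C\}$. If $y:=s\nu^2/(Cr)\ge1$, then $\E\zeta\le Ck^2e^{-y}$.
\end{lemma}

\begin{proof}
Fix a direction, an index $i$ and one of the five integrals. As $u$ varies, the intervals $I$ are nested and have length at most $r$. Let $\xi_1,\dots,\xi_s$ be the summands \eqref{eq:ipw} for the largest interval. They satisfy $|\xi_j|\le C$ and $\E\xi_j^2\le Cr$. Let $D$ be $s$ times the largest absolute error over $I$.

Symmetrize with independent signs $\sigma_j$. Given the data, the sums over nested intervals are partial sums in a fixed order, so L\'evy's maximal inequality applies. For $0\le\theta\le1$ this gives
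\[
\E e^{\theta D}\le2\,\E e^{2\theta|\sum_j\sigma_j\xi_j|}\le4\{\E\cosh(2\theta\xi_1)\}^s\le4e^{Cs\theta^2r}.
\]
Chernoff's bound and a union bound over the $10(k+1)$ families prove the first claim. For $v\ge\nu$ we have $\min(v^2/r,v)\ge v\nu/r$, because $\nu\le r$. Integrating the tail gives $\E(\eta_g-\nu)_+\le Ck\nu e^{-y}/y$, and the second claim follows.
\end{proof}

\begin{lemma}[One sweep]\label{lem:sweep}
Algorithm~\ref{alg:sweep} has the following properties.
\begin{enumerate}
\item[(a)] In any given period, except with probability $\delta/(2K)$, the deployed policy has value at least $V(c)-2\nu(1+\zeta)-2b\ell_k/Q$.
\item[(b)] $|V(c')-V(c)-\widehat\Gamma|\le C\nu(1+\zeta)$.
\item[(c)] Under Assumption~\ref{as:mono}, $\widehat\Gamma\ge\kappa^{-2}r\Delta(c)-C\nu(1+\zeta)$. If $r=1$, the factor $\kappa^{-2}$ can be dropped.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every position of a group other than its last passed the check $\widehat F_i(ih)\ge-\nu$. By \eqref{eq:bias}, $F\ge-\nu-\eta_g$ there. Its last position satisfies $F\ge-\nu-\eta_g-2b$. It therefore suffices to show that at most $\ell_k$ groups make their last move in the given period.

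This is trivial if $\ell_k=Q$. Otherwise $\ell=\ell^\circ$. Given the predrawn units, the index of each group's last move is fixed. The count is then a sum of independent Bernoulli variables with means at most $1/k$. By Chernoff's bound, it exceeds $\ell K/k$ with probability at most $\{eQ/(K\ell)\}^{\ell K/k}\le\delta/(2K)$.

(b) On the ranges covered, the estimates in Step~4 are within $\eta_g$ of $F$. Average over $g$.

(c) Fix $g$ and consider the direction of one of its oracle cutoffs, which lies at a distance $u^*\le1$. By monotonicity, $F(u)$ divided by the $f_g$-mass crossed is nonincreasing in $u$. Hence
\begin{equation}\label{eq:chord}
F(u)\ge\frac{u}{\kappa^2v}F(v)\qquad\text{whenever }0<u\le v\text{ and }F(v)\ge0 .
\end{equation}
Let $u^\circ=\min(u^*,r)$. Then $F(u^\circ)\ge\kappa^{-2}rF(u^*)\ge0$, and $u^\circ=u^*$ if $r=1$. If the sweep covers $u^\circ$, the estimated maximum of the group is at least $F(u^\circ)-\eta_g$.

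Suppose the sweep ends before $u^\circ$. There are two possible reasons. Either $\widehat F_i(v)<-\nu$ at $v=ih<u^\circ$ for some $i\ge1$, or a shortened move rejected the point $v=\min\{(i+1)h,u^\circ\}$, so that $\widehat F_i(v)<-\nu-b$. In both cases $u^\circ/k\le v\le u^\circ$. Equations \eqref{eq:bias} and \eqref{eq:chord} then give
\begin{equation}\label{eq:early}
0\le\frac{F(u^\circ)}{\kappa^2k}\le F(v)<\eta_g-\nu .
\end{equation}
The estimated maximum is nonnegative. Thus in all cases it is at least $F(u^\circ)-\eta_g-\kappa^2k(\eta_g-\nu)_+$. Averaging over $g$ proves the claim, since the average of $F(u^*)$ is $\Delta(c)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:safe}}

Let $b_j$ and $\zeta_j$ be the quantities $b$ and $\zeta$ in stage $j$, with $\zeta_j=0$ if that stage is not run. Put $Z=\sum_j\zeta_j$. The schedule gives
\begin{equation}\label{eq:sched}
b_j\ell_{k_j}/Q=2\kappa\lambda r_j^2/\alpha_j=2\kappa\nu_j,\qquad 4\le\nu_{j+1}/\nu_j\le8 .
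\end{equation}
In stage 0 we have $\ell_1=Q$, so $|\widehat F_0-F|\le\eta_g+2\kappa\nu_0$ on the whole range searched. Together with \eqref{eq:chord}, this shows that parts (b) and (c) of Lemma~\ref{lem:sweep} also hold for stage~0.

We first bound $Z$. Suppose $n<\infty$ and let $L=\log(1/\delta)$. We have $n\eps^3\ge C_1^3\lambda L$ and $\eps\le1$. Hence $3^{-j}n\ge n/\alpha_J=n\eps/\lambda\ge C_1^3$, so that $s_j\ge3^{-j}n/32$. Since $r_j\ge4^j\eps/\lambda$,
\begin{equation}\label{eq:snr}
s_j\nu_j^2/r_j=s_j\eps^2r_j\ge\frac{C_1^3}{32}\Big(\frac43\Big)^jL .
\end{equation}
Stage $j$ uses only data that earlier stages did not use, so Lemma~\ref{lem:conc} applies conditionally on those stages. For large $C_1$,
\[
\E Z\le\sum_{j\ge0}C4^j\exp\{-C_1^3(4/3)^jL/C\}\le\delta/2 .
\]
If $n=\infty$, then $Z=0$. In either case, with probability at least $1-\delta$, we have $Z\le1$ and the bound of Lemma~\ref{lem:sweep}(a) holds in all periods.

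Let $S_j$ be the true gain of the output of stage $j$ over the status quo. By Lemma~\ref{lem:sweep}(b) and $\sum_{i\le j}\nu_i\le4\nu_j/3$,
\begin{equation}\label{eq:S}
|S_j-\widehat S_j|\le C\nu_j(1+Z).
\end{equation}
On the event above, passing test $j$ therefore implies $S_j\ge(A-C)\nu_j$. By Lemma~\ref{lem:sweep}(a) and \eqref{eq:sched}, every policy deployed in stage $j+1$ has value at most $C\nu_j$ below that of its base. These constants do not depend on $A$. Apart from the status quo, the algorithm deploys only outputs that passed their test and sweeps based at such outputs. Taking $A$ large completes the proof. \qed

\subsection{Proof of the upper bound in Theorem \ref{thm:main}}

Suppose all tests are passed. Since $r_J=1$ and $\nu_J=\eps$, parts (b) and (c) of Lemma~\ref{lem:sweep} give $\Delta(c^K)\le C\eps(1+Z)$.

Suppose instead that the algorithm halts after stage $j$. Then $\widehat\Gamma_j\le\widehat S_j<A\nu_j$, and $c^K$ is the base of stage $j$. Lemma~\ref{lem:sweep}(c) gives
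\begin{equation}\label{eq:halt}
\Delta(c^K)\le\kappa^2\{A+C(1+Z)\}\nu_j/r_j\lesssim\eps(1+Z).
\end{equation}
Thus $\E\Delta(c^K)\lesssim\eps$.

By the maximality of $J$, either $k_J>K/16$ or $\lambda/\alpha_{J+1}<C_1\rho$. In the first case $\alpha_J\ge k_J^3Q/(\ell K)\gtrsim QK^2/\ell$. In the second case $\eps\le8C_1\rho$. Hence $\eps\lesssim\lambda\ell/(QK^2)+\rho$. \qed

\subsection{Models for the lower bounds}\label{sec:models}

Each status quo cutoff can move a distance of at least $1/2$ in some direction. For group $g$, measure scores and cutoffs by their signed distance $u\in[-2,2]$ from $\tilde c_g$ in that direction. Put $\lambda_0=\lambda/4$, and let $\phi_g:[-2,2]\to[-1/2,1/2]$ be $\lambda_0$-Lipschitz.

Let the outcomes be Bernoulli. Their mean is $1/2$ under the treatment that the status quo assigns on $\{u>0\}$, and it is $1/2+\phi_g(u)$ under the other treatment. This model lies in $\M$, and it lies in $\M_\uparrow$ if every $\phi_g$ is nonincreasing. Moving the cutoff to $u$ yields the gain $F_g(u)=\int_0^u\phi_gf_g$. The resulting data depend on $\phi_g$ only through its restriction to $[-2,u]$.

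The \emph{frontier} $\bar u_{gt}\ge0$ is the largest displacement that group $g$ has used up to period $t$. In Appendices~\ref{sec:lower} and~\ref{sec:corproof}, $\eps$ denotes a parameter of the construction.

\subsection{Proof of the lower bounds in Theorem \ref{thm:main}}\label{sec:lower}

\paragraph{The term $\lambda\ell/(QK^2)$.}
It suffices to treat $n=\infty$, because finite samples can be simulated from the population data. Set
\[
a=\frac1{100K},\qquad l=\lceil\ell/2500\rceil,\qquad \eps=\frac{\lambda_0a^2l}{4\kappa^2Q}.
\]
Let $\phi_g(u)=\eps-\lambda_0(u-T_g)_+$, where the $T_g$ are independent standard exponential variables. Probabilities below include this prior. If the displacements in period $t$ are $u_{gt}$, then
\begin{equation}\label{eq:cliff}
V(c^t)-V(\tilde c)\le\kappa\eps-\frac{\lambda_0}{2\kappa Q}\sum_g(u_{gt}-T_g)_+^2 .
\end{equation}

\emph{Step 1: a binomial bound.} Let $p=1-e^{-a}$ and $q=\Pr\{\mathrm{Bin}(Q,p)\ge l\}$. We claim that $q>\delta/(3K)$.

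If $l=1$, then $q\ge1-e^{-2a}>1/(60K)\ge\delta/(3K)$. If $l\le Qp$, then $q\ge1/2$, because a binomial median is at least the integer part of the mean.

In the remaining case $\ell>2500$, $l\le\ell/1250\le Q$ and $aQ/(2l)\le1$. Take $l$ disjoint sets of $\lfloor Q/l\rfloor\ge Q/(2l)$ trials each. A given set contains a success with probability at least
\[
1-e^{-aQ/(2l)}\ge\frac{aQ}{4l}\ge\frac{3Q}{K\ell}\ge\frac{eQ}{K(\ell-1)}=:y .
\]
In particular $y\le1$, so $q\ge y^l\ge y^{\ell-1}$. This exceeds $\delta/(2K)$ because $\ell-1<\ell^\circ$.

\emph{Step 2: the risk in one period.} Call $g$ \emph{live} in period $t$ if $T_g>\bar u_{g,t-1}$. Let $h_{gt}=\bar u_{gt}-\bar u_{g,t-1}$ for live groups and $h_{gt}=0$ otherwise. Put $H_t=Q^{-1}\sum_gh_{gt}$.

Condition on the procedure's random numbers and on the history before period $t$. The $h_{gt}$ are then fixed. For live groups the history reveals only that $T_g>\bar u_{g,t-1}$, so the residuals $T_g-\bar u_{g,t-1}$ are independent standard exponential variables. Represent each residual as the first point of an independent unit-rate Poisson process.

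Cut the advance of group $g$ into $\lfloor h_{gt}/a\rfloor$ consecutive cells of length $a$, starting at the old frontier, and discard the last cell. At least $QH_t/a-2Q$ cells remain in total. Each contains a Poisson point independently with probability $p$. If $i$ retained cells of group $g$ are occupied, then $(u_{gt}-T_g)_+^2\ge(ia)^2\ge ia^2$. By \eqref{eq:cliff}, period $t$ is unsafe whenever at least $l$ retained cells are occupied.

The cells can be arranged into $N_t\ge H_t/a-3$ disjoint blocks of $Q$ cells. The conditional probability that period $t$ is unsafe is therefore at least $1-(1-q)^{N_t}\ge\frac12\min(1,qN_t)$.

\emph{Step 3: the total advance.} The history determines whether the earlier periods were safe. Summing over the first unsafe period gives
\[
\delta\ge\sum_t\E\big[\mathbf 1(\text{safe before }t)\tfrac12\min(1,qN_t)\big]
\ge\E\Big[\mathbf 1(\text{always safe})\tfrac12\min\Big(1,q\sum_tN_t\Big)\Big].
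\]
If $\sum_tH_t\ge1/5$, then $\sum_tN_t\ge17K$. Were this event to have probability above $1/2$, we would obtain $\delta\ge0.225\min(1,17Kq)>\delta$ by Step~1. Hence $\Pr(\sum_tH_t<1/5)\ge1/2$.

\emph{Step 4: the gap.} Let $\bar T=Q^{-1}\sum_g\min(T_g,1/2)$. If $\sum_th_{gt}<\min(T_g,1/2)$, then group $g$ is always live and its final displacement is at most $\sum_th_{gt}$. Moving it to $\min(T_g,1/2)$ would gain at least $\eps/\kappa$ per unit of distance. Therefore
\[
\Delta(c^K)\ge\frac{\eps}{\kappa}\Big(\bar T-\sum_tH_t\Big).
\]
Since $\E(1/2-\bar T)=e^{-1/2}-1/2<0.11$, Markov's inequality gives $\Pr(\bar T<1/4)\le0.44$. With probability at least $0.06$, the gap is thus at least $\eps/(20\kappa)$. This proves $R(\tilde c)\gtrsim\eps\gtrsim\lambda\ell/(QK^2)$.

\paragraph{The sampling term.}
Let $L=\log(1/\delta)$. Suppose that two models $P_0,P_1\in\M_\uparrow$ have three properties:
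\begin{enumerate}
\item[(i)] under $P_1$, the status quo is the unique optimum;
\item[(ii)] under $P_0$, $\Delta(\tilde c)\gtrsim\eps$;
\item[(iii)] for $n$ status quo units per group, $\mathrm{KL}(P_0\|P_1)<L/4$.
\end{enumerate}
Whether a procedure ever leaves the status quo is determined by those units and its random numbers. Under $P_1$ it leaves with probability at most $\delta$. If it left with probability at least $1/2$ under $P_0$, the data-processing inequality would give $\mathrm{KL}\ge L/2-\log2\ge L/4$. So under $P_0$ it stays with probability above $1/2$, and $R(\tilde c)\gtrsim\eps$.

For any $\tilde c$, take $\phi_g\equiv\eps$ in $P_0$ and $\phi_g(u)=\min(\eps,-\lambda_0u)$ in $P_1$. Properties (i) and (ii) hold. In each group the observed means differ by at most $\eps$, and only on an interval of length $\eps/\lambda_0$. Thus $\mathrm{KL}\le CnQ\eps^3/\lambda$, and we may take $\eps=\gamma Q^{-1/3}\rho$.

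To remove the factor $Q^{-1/3}$, take $\tilde c=(0,1,\dots,1)$ and $\eps=\gamma\rho\le\lambda/16$, with Bernoulli outcomes. In $P_0$, all treated means equal $1/2+\eps$. The control mean is $1/4$ in group~1 and $1/2$ in the other groups. Then (ii) holds.

Let $v_0(x)$ equal $2\eps$ for $x\le1$, vanish for $x\ge1+\eps/(\lambda Q)$, and be linear in between. Let $v_1(x)=\min\{2\eps,\lambda(1-x)_+\}$. To form $P_1$, subtract $v_0$ from every treated mean. Then add $v_1$ to the treated mean of group~1 and add $v_1-2\eps$ to its control mean. The common term $v_0$ cancels from all differences, so Assumption~\ref{as:lip} holds.

The effects are now $\tau_1=1/4+3\eps-v_0$ and $\tau_g=\eps-v_0$ for $g\ge2$. They are nondecreasing, and on $[0,1]$ they are respectively positive and negative. This gives (i). The observed means change by at most $2\eps$. They change only on an interval of length at most $3\eps/\lambda$ in group~1, and of length $\eps/(\lambda Q)$ in each other group. Hence $\mathrm{KL}\le Cn\eps^3/\lambda$, and (iii) holds for small $\gamma$. \qed

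\subsection{Proof of Corollary \ref{cor:cert}}\label{sec:corproof}

The last row is Theorem~\ref{thm:main} with $n=\infty$.

A certified procedure is $0$-safe, so Theorem~\ref{thm:main} with $\ell=Q$ gives the lower bound $\lambda/K^2$. Conversely, with $n=\infty$ and $\delta=0$, Algorithm~\ref{alg:main} is safe in every model and for every realization of the delays. Any model consistent with the earlier data leads to the same $c^t$. The algorithm is therefore certified.

For a ratcheting procedure, take $\phi_g\equiv\eps=\lambda_0/(32\kappa^2K)$ and let $H_t$ be the average advance of the frontiers. Before period $t$, the model $\phi_g(u)=\eps-\lambda_0(u-\bar u_{g,t-1})_+$ is consistent with the data. It gives $c^{t-1}$ its true value. By Jensen's inequality, it lowers the value of $c^t$ by at least $\lambda_0H_t^2/(2\kappa)$. Ratcheting thus forces $V(c^t)-V(c^{t-1})\ge\lambda_0H_t^2/(2\kappa)$. Summing over $t$ gives
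\[
\kappa\eps\ge\frac{\lambda_0}{2\kappa K}\Big(\sum_tH_t\Big)^2 .
\]
So $\sum_tH_t\le1/4$. Every group has room to move a distance $1/2$, and hence $\Delta(c^K)\ge\eps/(4\kappa)$. \qed

\subsection{Proof of Proposition \ref{prop:root}}

Run Algorithm~\ref{alg:main} with $(\lambda L'/n)^{1/3}$ in place of $\rho$. Then \eqref{eq:snr} holds with $L'$ in place of $L$. By Lemma~\ref{lem:conc}, except with probability $\delta/2$, every $\eta_g$ in stage $J$ is at most $\nu_J=\eps$. The estimates of that stage are then accurate to $\omega=(1+2\kappa)\eps$ on the ranges searched.

If the last test is passed, let $I_g$ be the smallest interval that contains all searched cutoffs whose estimate is within $2\omega$ of the maximum. Deploy all left endpoints and then all right endpoints, each with $n$ units per group. Both treatments are now observed on $I_g$. By the proof of Lemma~\ref{lem:conc}, except with probability $\delta/2$, the estimator \eqref{eq:ipw} recovers all increments of $V_g$ on $I_g$ to within $C\sqrt{L'/n}$, for every $g$. Finally, deploy the estimated maximizers.

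Since $\sqrt{L'/n}\le\eps$, each of these three policies has value at most $C\eps$ below that of the output of stage $J$. By \eqref{eq:S} they are safe for large $A$. The total failure probability is at most $2\delta$.

Now impose Assumption~\ref{as:mono} and work on the same events. If the algorithm halts after stage $j$, then $\widehat S_{j-1}\le\widehat S_j<A\eps$, where $S_{-1}=\widehat S_{-1}=0$. Equations \eqref{eq:S} and \eqref{eq:halt} then give $\Delta(\tilde c)\lesssim\eps$, which the hypothesis excludes. So the algorithm does not halt.

Because $\eta_g\le\nu_J$, \eqref{eq:early} shows that the range searched contains an oracle cutoff. If $J=0$, that range is all of $[0,1]$ and the same conclusion holds. This oracle cutoff lies in $I_g$, so the final gap is at most $C\sqrt{L'/n}$. \qed

\subsection{Proof of Theorem \ref{thm:general}}

\paragraph{Safety and upper bounds.}
Let $y_g=(\max F_g-B_g)/(\kappa\lambda)\in[0,1]$, and let $\bar y$ be the average of the $y_g$. Every oracle cutoff lies in $\{\overline F_g\ge B_g\}$. The two pilot periods reveal $V_g$ between the extreme points of this set, as claimed in Algorithm~\ref{alg:pilot}. At those points $F_g\ge B_g-\kappa\lambda$. Hence $Q\{V(c^t)-V(\tilde c)\}$ is at least $W$ minus $\kappa\lambda$ times the number of pilots, which is nonnegative. The algorithm is thus $0$-safe.

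Its gap is zero if all groups are finished and at most $\kappa\lambda\bar y$ otherwise. This gives the bound $\kappa\lambda$ in all cases.

Suppose $\beta:=QB/(\kappa\lambda)\ge1$. When $i$ groups are finished and their $y_g$ have average $\bar y_i$, the next batch takes at least $\lfloor\beta+i\bar y_i\rfloor\ge(\beta+i\bar y_i)/2$ groups, or all that remain. There is time for $\lfloor(K-1)/2\rfloor$ batches. All groups are therefore finished if $K\ge3+4\kappa\lambda/B$.

For the rate we may assume $K\ge5$. Put $K'=\lfloor(K-1)/4\rfloor$ and $i_0=K'\lfloor\beta\rfloor\ge\max(K',K'\beta/2)$. The first $K'$ batches finish at least $\min(i_0,Q)$ groups, so assume $i_0<Q$.

The averages $\bar y_i$ form a reverse martingale. Also, the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem~4). Doob's inequality and Chernoff's bound then give
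\[
\Pr\Big(\min_{i\ge i_0}\bar y_i<\bar y/2\Big)\le e^{-i_0\bar y/8}\le e^{-K'\bar y/8}.
\]
Outside this event, each of the next $K'$ batches either finishes all groups or multiplies the number finished by at least $1+\bar y/4\ge e^{\bar y/5}$. A group can then remain unfinished only if $i_0e^{K'\bar y/5}<Q$. Therefore
\[
\E\Delta(c^K)\le\kappa\lambda\left\{\frac5{K'}\log\frac{Q}{i_0}+\bar ye^{-K'\bar y/8}\right\}\lesssim\frac\lambda K\log\Big(e+\frac{\lambda}{KB}\Big).
\]

\paragraph{Lower bounds.}
In both parts of the theorem, the lower bound is claimed only when $B\le\gamma\lambda$. We use the models of Appendix~\ref{sec:models}. Put $u_0=1/(8\kappa)$ and $\theta=\sqrt{2\kappa\lambda B}$, and take $\gamma$ small enough that $\theta\le\lambda_0u_0/(4\kappa^2)$. Let
\[
\phi_g(u)=\theta-\lambda_0\min(u_+,u_0)+\chi_g\lambda_0(u-u_0)_+ ,
\]
where the $\chi_g$ are independent Bernoulli variables whose mean $p$ is chosen below.

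Under the status quo, every observed mean is constant on each side of its cutoff. Hence $\underline F_g(u)=\int_0^u(\theta-\lambda v)f_g\,dv$ for $u\ge0$, whichever reference groups are used. Evaluating at $u=\theta/\lambda$ gives $B(m)\ge\theta^2/(2\kappa\lambda)=B$. Direct integration gives three further bounds:
\begin{itemize}
\item if $u\le u_0$, then $F_g(u)\le\kappa\theta^2/(2\lambda_0)=4\kappa^2B$;
\item if $\chi_g=0$ and $u>u_0$, then $F_g(u)\le\kappa\theta u_0-\lambda_0u_0^2/(2\kappa)\le-\lambda_0u_0^2/(4\kappa)$;
\item if $\chi_g=1$, then $F_g\le\kappa\lambda$ and $F_g(1/2)\ge\lambda_0/(32\kappa)-\kappa\lambda_0u_0^2=\lambda_0/(64\kappa)$.
\end{itemize}

Call a group \emph{probed} once its frontier exceeds $u_0$. Given the history, the $\chi_g$ of the unprobed groups remain independent with mean $p$. Let $N_t$ be the number of groups first probed in period $t$. Let $Z_t$ be the number of groups probed up to period $t$ that have $\chi_g=1$. By the bounds above, there is a constant $C_2\ge1$ such that period $t$ is safe only if
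\[
N_t\le C_2(QB/\lambda+Z_t).
\]

Call period $t$ \emph{rash} if $N_t>2C_2(QB/\lambda+Z_{t-1})$. This is determined before the data of period $t$ are seen. A rash period is safe only if $Z_t-Z_{t-1}>N_t/(2C_2)$. If $p\le1/(4C_2)$, Markov's inequality bounds the conditional probability of that event by $1/2$. Applying this to the first rash period shows that a rash period occurs with probability at most $2\delta\le1/10$.

Let $M_t$ be the expected number of groups probed up to period $t$ and before the first rash period. Then $M_t\le M_{t-1}+2C_2(QB/\lambda+pM_{t-1})$, and so
\[
M_K\le2C_2Q\,\frac{KB}{\lambda}\,e^{2C_2pK}.
\]
In part (b), take $p=(4C_2)^{-1}\min\{1,K^{-1}\log(\lambda/(KB))\}$. Then $M_K\le2C_2Q\sqrt{KB/\lambda}\le Q/2$ for small $\gamma$. In part (a), take $p=1/(4C_2)$. For small $\gamma$ we have $2C_2QB/\lambda<1$, so the first period that probes any group is rash, and $M_K=0$.

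In both cases the expected fraction of groups never probed is at least $2/5$. Each such group has $\chi_g=1$ with conditional probability $p$. It then falls short of its oracle value by at least $\lambda_0/(64\kappa)-4\kappa^2B\gtrsim\lambda$. Thus $R_B\gtrsim p\lambda$, which gives both lower bounds. \qed

\end{document}
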